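# How Many Restrictions Can the Two-Point Dependent Wild Bootstrap Test? Sharp Limits in a Separable Gaussian Location Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the two-point dependent wild bootstrap of Nishi and Yamagata (2026) when the number of restrictions $\ell\le T/2$ diverges with the sample size $T$. We use a Gaussian location model with an arbitrary long-run covariance matrix and a short-memory autocorrelation function common to all coordinates. The bandwidth satisfies $1\ll b\ll T$. For independent observations and $(T/b)^{2/3}\ll\ell\ll T/b$, the null rejection probability of the autocorrelation-robust Wald test tends to one with chi-square critical values, with a fixed bootstrap studentizer, and with a recomputed studentizer under Mammen or Gaussian multipliers. For Rademacher multipliers with a recomputed studentizer, we give a necessary and sufficient condition for correct limiting size throughout the model. With recentered scores, the widest range is $\ell=o(T^{8/9})$, attained at $b\asymp T^{1/3}$. When $\ell\gg T^{8/9}$, one fixed MA(1) process drives the rejection probability to one at every bandwidth. Imposing the null and taking $b\gg T^{1/2}$ extends validity to $\ell=T/2$. In their ranges of validity, both tests have nontrivial average power at the same separation rate as the chi-square test with known covariance.

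## 1 Introduction

The dependent wild bootstrap (DWB) of Shao (2010) multiplies estimated scores by a serially correlated auxiliary sequence. Nishi and Yamagata (2026), henceforth NY, give that sequence any normalized two-point marginal law by thresholding a Gaussian process. They pair it with the heteroskedasticity- and autocorrelation-consistent (HAC) estimator whose lag weights are the multiplier autocovariances, and they prove validity for a fixed number of restrictions.

In that theory, the Rademacher law recommended by Davidson and Flachaire (2008) and the law of Mammen (1993) give the same limit. So do fixed and recomputed studentizers, and recentered and null-imposed scores. The limit is also the one that chi-square critical values already provide.

This paper asks how far the validity result extends as the number of restrictions grows. We answer in a Gaussian location model with separable covariance, where each of these implementation choices turns out to affect the limiting size. In the table, $\ell$ is the number of restrictions and $b$ is the bandwidth.

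| Critical value | Bandwidth | Limiting null rejection probability |
|---|---|---|
| Chi-square; fixed studentizer; recomputed with Mammen or Gaussian multipliers | $b\asymp T^{1/3}$ | One for independent data when $T^{4/9}\ll\ell\ll T^{2/3}$ |
| Recomputed, Rademacher, recentered | $b\asymp T^{1/3}$ | Nominal when $\ell=o(T^{8/9})$ |
| Recomputed, Rademacher, recentered | Any $1\ll b\ll T$ | One for a fixed MA(1) when $\ell\gg T^{8/9}$ |
| Recomputed, Rademacher, null-imposed | $T^{1/2}\ll b\ll T$ | Nominal for all diverging $\ell\le T/2$ |

The failures are counterexamples to any general extension of NY's theorems whose assumptions cover this model. The positive results show that the Rademacher counterexamples are sharp within the model. They allow $\ell$ to be far larger than $T/b$, the effective number of blocks. We also show that, for $\ell\gg T^{4/5}$, no Wald test with a positive semi-definite quadratic covariance estimator and a nonrandom critical value has these size and power properties.

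Several lines of work are related. For independent observations, many-restriction inference is studied by Mammen (1993), Richard (2019), and Anatolyev and Sølvsten (2023). Hotelling's statistic in proportional dimension is treated by Bai and Saranadasa (1996) and Pan and Zhou (2011). For time series, Gupta and Seo (2023) correct the scale of Wald statistics of growing rank, and Hill (2026) bootstraps a maximum statistic, which avoids inverting a large covariance matrix.

In fixed dimension, the role of the recomputed studentizer is analyzed by Götze and Künsch (1996) and Gonçalves and Vogelsang (2011). Preinerstorfer and Pötscher (2016) obtain size-one results from strong autocorrelation, whereas our examples are independent or one-dependent. We know of no earlier necessary and sufficient dimension condition for a HAC-studentized bootstrap Wald test.

The proofs use the leave-one-out method of random matrix theory (Silverstein and Bai, 1995) and the two-draw argument of Hoeffding (1952). Lemma 1(c) is a version of the residual-projection formula of Dereziński et al. (2020). The main new step is to measure, up to constants, how sign changes in the multipliers and recentering of the scores displace the bootstrap statistic.

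Section 2 defines the model and the tests. Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

## 2 Setup and Bootstrap Procedures

### 2.1 Model

Let $y_1,\dots,y_T\in\mathbb R^\ell$ have mean $\theta$. We test $H_0:\theta=0$ at a fixed level $\alpha\in(0,1)$.

**Assumption 1 (Separable Gaussian model).** The observations are jointly Gaussian with $\operatorname{Cov}(y_t,y_s)=\gamma(t-s)\Omega_0$, where $\Omega_0$ is any positive definite matrix. The sequence $\gamma$ does not depend on $T$, has a strictly positive spectral density, and satisfies $\sum_h\gamma(h)=1$ and $\sum_h|h|^3|\gamma(h)|<\infty$.

Thus $\Omega_0$ is the long-run covariance. The counterexamples use independent observations or the MA(1) specification
$$\gamma(0)=1-2\gamma_1,\qquad\gamma(\pm1)=\gamma_1\in(0,1/8],\qquad\gamma(h)=0\quad(|h|>1).\tag{1}$$

**Assumption 2 (Dimension and bandwidth).** The nonrandom sequences $\ell$ and $b$ satisfy $\ell\to\infty$, $\ell\le T/2$, $b\to\infty$, and $b/T\to0$.

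We measure power by averaging over
$$H_\mu:\quad\theta\sim N(0,\eta\Omega_0/T),\qquad\eta=\mu/\sqrt\ell,$$
where $\mu\ge0$ is fixed and $\theta$ is independent of the errors. The case $\mu=0$ is the null. Write $\bar\Phi=1-\Phi$ and $\bar\Phi(z_\alpha)=\alpha$. The chi-square test with known $\Omega_0$ has limiting power $\bar\Phi(z_\alpha-\mu/\sqrt2)$.

### 2.2 Statistics and multipliers

Let $X$ be the $T\times\ell$ matrix with rows $y_t'$. Put $e=T^{-1/2}(1,\dots,1)'$, $M=I-ee'$, and $K_{ts}=k((t-s)/b)$ for a lag-weight function $k$. The HAC estimator is $X'MKMX/T$. NY's Wald and Lagrange multiplier statistics both equal
$$W=W(X)=T\,e'X(X'MKMX)^{-1}X'e.$$

For multipliers $\xi_t$ independent of the data, let $D=\operatorname{diag}(\xi_1,\dots,\xi_T)$. We consider three bootstrap statistics:

- *Fixed studentizer:* $W^*=T\,e'DMX(X'MKMX)^{-1}X'MDe$.
- *Recomputed studentizer, recentered scores:* $W^*=W(DMX)$.
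- *Recomputed studentizer, null-imposed scores:* $W^*=W(DX)$.

The first two are NY's direct procedures. The third is the counterpart of their restricted residual bootstrap when there is no nuisance parameter. Each test rejects when $W$ exceeds the exact conditional $(1-\alpha)$-quantile of $W^*$. A statistic with a singular studentizer is set to zero.

**Assumption 3 (Weights and multipliers).** The functions $k$ and $\rho$ are continuous, strictly positive correlation functions on $\mathbb R$ that decay at least exponentially. The multipliers are $\xi_t=\phi(G(t/b))$, where $G$ is a stationary standard Gaussian process with correlation $\rho$. The function $\phi$ is fixed, and $\xi_t$ has mean zero, variance one, and finite moments of all orders.

This covers NY's two-point constructions and the covariance-matched Mammen and Gaussian multipliers in their simulations. Their dependent Rademacher procedure is
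$$\phi=\operatorname{sgn},\qquad\rho(x)=e^{-x^2},\qquad k(x)=\tfrac2\pi\arcsin(e^{-x^2}).\tag{2}$$
In this case $\mathbb E\xi_t\xi_s=K_{ts}$, and $1-k(x)$ is of exact order $\min(|x|,1)$.

## 3 Asymptotic Results

### 3.1 The marginal law of the multipliers

Define
$$r(x)=\operatorname{Cov}\{\phi(G(0)),\phi(G(x))\},\qquad r_2(x)=\operatorname{Cov}\{\phi(G(0))^2,\phi(G(x))^2\}.$$
Assign to each critical value the constant
$$\kappa=\begin{cases}\int_{\mathbb R} k^2&\text{chi-square},\\ \int_{\mathbb R} kr&\text{fixed studentizer},\\ \int_{\mathbb R} k(1-k)r_2&\text{recomputed studentizer, either version}.\end{cases}$$

**Theorem 1 (Limiting size under independence).** *Suppose that Assumptions 1–3 hold, the observations are independent, $\ell b/T\to0$, and $\ell^{3/2}b/T\to\lambda\in[0,\infty]$. If $\lambda<\infty$, the null rejection probability converges to*
$$\bar\Phi(z_\alpha-\kappa\lambda/\sqrt2).$$
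*If $\lambda=\infty$ and $\kappa>0$, it converges to one. The constant $\kappa$ is zero for Rademacher multipliers with a recomputed studentizer and is positive in every other case.*

A normalized two-point variable with third moment $m_3$ satisfies $\xi^2=1+m_3\xi$. With matched weights $k=r$ and a recomputed studentizer, therefore, $\kappa=m_3^2\int k^2(1-k)$. Gaussian multipliers with covariance $k$ give $\kappa=2\int k^3(1-k)$. Multipliers with identical autocovariances can thus produce different limiting sizes.

### 3.2 The exact range of the Rademacher bootstrap

For the two recomputed procedures, define
$$\Delta_T=\frac{\ell^{1/2}}{b^2}+\frac{\ell^{3/2}}{Tb}+\iota\,\frac{\ell^{3/2}b^2}{T^2},\qquad\iota=\begin{cases}1&\text{recentered},\\0&\text{null-imposed}.\end{cases}$$

**Theorem 2 (Necessary and sufficient condition).** *Suppose that Assumption 2 holds, and use (2) with a recomputed studentizer.*

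*(i) If Assumption 1 holds and $\Delta_T\to0$, the rejection probability under $H_\mu$ is*
$$\bar\Phi\big(z_\alpha-\mu\sqrt{\mathcal E_T/2}\big)+o(1).$$
*The constants $\mathcal E_T\le1$ are bounded away from zero and tend to one if $\ell b/T\to0$. In particular, the null rejection probability tends to $\alpha$.*

*(ii) There is a $\gamma_1\in(0,1/8]$, depending only on $\alpha$, with the following property under (1) and $H_0$. If $\liminf\Delta_T>0$, the lower limit of the rejection probability exceeds $\alpha$. If $\Delta_T\to\infty$, the rejection probability tends to one.*

The first two terms of $\Delta_T$ arise because each sign change alters the covariance of neighboring scores. The third comes from recentering, which makes every column of $DMX$ orthogonal to the multiplier vector. Validity does not rest on consistency of the HAC estimator: the proof shows that $W/\ell$ has exact order $1+\ell b/T$ under the null.

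### 3.3 Bandwidth choice

Call a test *valid* if its null rejection probability tends to $\alpha$ for every model satisfying Assumption 1.

**Corollary 1.** *In the setting of Theorem 2:*

*(i) The recentered test with $b\asymp T^{1/3}$ is valid if and only if $\ell=o(T^{8/9})$. No other bandwidth gives a wider range. If $\ell/T^{8/9}\to\infty$, its null rejection probability under the process in Theorem 2(ii) tends to one at every bandwidth.*

*(ii) The null-imposed test is valid whenever $b/T^{1/2}\to\infty$. This condition is necessary if $\ell\asymp T$.*

*Proof.* Theorem 2, applied along subsequences, shows that validity is equivalent to $\Delta_T\to0$. For (i), $(Tb)^{-1}+b^2/T^2\ge T^{-4/3}$, with equality in order at $b\asymp T^{1/3}$. At that bandwidth $\ell^{1/2}/b^2\to0$. For (ii), $\Delta_T\le2T^{1/2}/b$, and this is its exact order when $\ell\asymp T$. ∎

The bandwidth rate in NY's simulations therefore maximizes the range of their recentered test. The bandwidths in (ii) lie outside their theory, which requires $b=o(T^{1/2})$.

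### 3.4 Comparison with nonrandom critical values

Fixed-smoothing critical values are the standard alternative to the bootstrap (Kiefer and Vogelsang, 2005; Lazarus, Lewis, and Stock, 2021). The next bound covers them for every positive semi-definite kernel or series estimator with nonrandom tuning.

**Proposition 1.** *Let $A$ be any nonrandom positive semi-definite $T\times T$ matrix with $Ae=0$ and rank at least $\ell$. Consider the test that rejects when $e'X(X'AX)^{-1}X'e$ exceeds a nonrandom $c_T$. Suppose that $\ell/T^{4/5}\to\infty$, and fix $\mu$ and $\gamma_1$. Under Assumption 1, its null rejection probability under (1) is at least its power against $H_\mu$ with independent errors, minus $o(1)$.*

Beyond $T^{4/5}$, such a test can be valid only if its local power under independence is trivial. The null-imposed Rademacher bootstrap retains both size and local power up to $\ell=T/2$.

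## 4 Conclusion

In the separable Gaussian location model, NY's recentered Rademacher bootstrap can test $o(T^{8/9})$ restrictions and no more. At the same bandwidth rate $T^{1/3}$, Mammen and Gaussian multipliers lose size control at order $T^{4/9}$. Imposing the null and lengthening the bandwidth allows a number of restrictions proportional to the sample size.

The proofs of the positive results use Gaussianity and separability. We do not establish these results for general estimating equations, and we offer no finite-sample evidence.

## Appendix A Mathematical Proofs

All statistics are invariant under nonsingular linear transformations of $y_t$, so we take $\Omega_0=I$. Under $H_0$ we may write $X=\Gamma^{1/2}Z$, where $\Gamma_{ts}=\gamma(t-s)$ and $Z$ is a standard Gaussian $T\times\ell$ matrix with rows $z_i'$.

For symmetric matrices, $\lesssim$ and $\asymp$ refer to the positive semi-definite order. Stochastic orders refer to the joint law of data and multipliers. We write $Y\asymp_p s$ if both $Y/s$ and $s/Y$ are $O_p(1)$. We write $Y=O_L(s)$ if every fixed $L^p$ norm of $Y$ is $O(s)$, uniformly in any indices.

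### A.1 General lemmas

For $A\succeq0$ with eigenvalues $\lambda_i$ and rank greater than $\ell$, define $\tau$ and $\nu$ by
$$N_A(x)=\sum_i\frac{x\lambda_i}{1+x\lambda_i},\qquad N_A(\tau)=\ell,\qquad\nu=\tau N_A'(\tau)\le\ell.$$
Call a sequence of such matrices *regular* if $\nu\ge c_0\ell$ for a fixed $c_0>0$. By eigenvalue interlacing, a perturbation of bounded rank changes $N_A(x)$ and $xN_A'(x)$ by $O(1)$.

**Lemma 1 (Weighted Wishart matrices).** *Let $A$ be nonrandom and regular, $H=Z'AZ$, and $\ell\to\infty$.*

*(a) $\|H^{-1}\|=O_L(\tau/\ell)$. The same bound holds if $A$ is replaced by a nonrandom positive semi-definite matrix differing from it by bounded rank.*

*(b) $\operatorname{tr}H^{-1}=\tau\{1+O_p(\ell^{-1})\}$ and $\operatorname{tr}H^{-2}=(\tau^2/\nu)\{1+o_p(1)\}$.*

*(c) For nonrandom $w$, put $d=H^{-1}Z'A^{1/2}w$ and $\psi=\tau w'(I+\tau A)^{-1}w$. Then*
$$\tau\|w-A^{1/2}Zd\|^2=\psi\{1+o_p(1)\},\qquad\|d\|^2=O_p(\psi/\ell).$$

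*Proof.* Rescale and rotate so that $\tau=1$ and $H=\sum_i\lambda_iz_iz_i'$. With $\pi_i=\lambda_i/(1+\lambda_i)$, we have $\sum\pi_i=\ell$ and $\sum\pi_i(1-\pi_i)=\nu$.

(a) The weights $p_i=\pi_i(2-\pi_i)$ satisfy $p_i\le\min(1,2\lambda_i)$ and sum to $\ell+\nu$. After deleting a bounded number of them, we can decrease the rest so that they sum to $m=\lceil(1+c_0/2)\ell\rceil$. The resulting vector is a convex combination of indicators of $m$-element sets.

For $j>0$, the function $\lambda_{\min}(\sum p_iz_iz_i')^{-j}$ is convex in the weights. Its expectation is therefore at most that for $\mathcal W=\sum_{i\le m}z_iz_i'$. Proposition A.3 of Halko, Martinsson, and Tropp (2011) implies
$$\mathbb P\{\|\mathcal W^{-1}\|^{1/2}>3s\sqrt m/(m-\ell+1)\}\le s^{-(m-\ell)},\qquad s\ge1.$$
Thus $\|\mathcal W^{-1}\|=O_L(1/\ell)$. Interlacing reduces a bounded-rank perturbation to the deletion just considered. This proves (a).

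(b) Let $H_i$ and $H_{ij}$ omit the indicated summands of $H$, and put $q_i=z_i'H_i^{-1}z_i$. By (a), $q_i=O_L(1)$. We first show that $1/q_i=O_L(1)$.

Let $\mathcal I=\{j:\pi_j>1-c_0/4\}$. These indices contribute at most $c_0\ell/4$ to $\nu$, so $\sum_{j\notin\mathcal I}\pi_j\ge3c_0\ell/4$. Hence $|\mathcal I|\le(1-c_0/2)\ell$. Also $\sum_{j\notin\mathcal I}\lambda_j\le4\ell/c_0$.

Let $\bar z$ be the projection of $z_i$ onto the orthogonal complement of $\{z_j:j\in\mathcal I,\ j\ne i\}$. Then $\|\bar z\|^2$ is chi-square with at least $c_0\ell/2$ degrees of freedom. By Cauchy–Schwarz,
$$q_i^{-1}\le\|\bar z\|^{-4}\sum_{j\notin\mathcal I,\,j\ne i}\lambda_j(z_j'\bar z)^2=O_L(1).$$
The same argument applies to $z_j'H_{ij}^{-1}z_j$.

The Sherman–Morrison formula now gives
$$H^{-1}z_i=\frac{H_i^{-1}z_i}{1+\lambda_iq_i},\qquad\|H^{-1}z_i\|=O_L\Big(\frac{\ell^{-1/2}}{1+\lambda_i}\Big).\tag{A.1}$$
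For $j=1,2$, interlacing gives $\operatorname{tr}H_i^{-j}-\operatorname{tr}H^{-j}=O_L(\ell^{-j})$. The Gaussian Poincaré inequality, applied first with $H+\varepsilon I$ in place of $H$, gives
$$\operatorname{Var}(\operatorname{tr}H^{-j})\le4j^2\,\mathbb E\Big[\|H^{-1}\|^{2j}\sum_i\lambda_i^2\|H^{-1}z_i\|^2\Big]=O(\ell^{-2j}).$$
With $\bar q=\mathbb E\operatorname{tr}H^{-1}$, it follows that $\mathbb Eq_i=\bar q+O(1/\ell)$, $\mathbb E(q_i-\bar q)^2=O(1/\ell)$, and $\bar q\asymp1$.

Expand the identity $\ell=\sum_i\lambda_iq_i/(1+\lambda_iq_i)$ about $\bar q$. The $i$th linear coefficient is $O(\pi_i)$, and the remainder is at most $C\pi_i(q_i-\bar q)^2$ in absolute value. Taking expectations yields $N_A(\bar q)=\ell+O(1)$. Since $N_A'(x)\ge\nu/\max(1,x)^2$, we get $\bar q=1+O(1/\ell)$.

The ratio $(1+\lambda_i)/(1+\lambda_iq_i)$ differs from one by at most $|q_i-1|/q_i$. It therefore tends to one in every $L^p$, uniformly in $i$. Taking expectations in
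$$\operatorname{tr}H^{-1}=\sum_i\frac{\lambda_iz_i'H_i^{-2}z_i}{(1+\lambda_iq_i)^2}$$
gives $1=\nu\,\mathbb E\operatorname{tr}H^{-2}+o(1)$. The variance bounds complete (b).

(c) The squared residual is $w'\Pi w$, where $\Pi=I-A^{1/2}ZH^{-1}Z'A^{1/2}$. Since $\Pi_{ii}=(1+\lambda_iq_i)^{-1}$, the diagonal contributes $\psi\{1+o_p(1)\}$. For $i\ne j$,
$$\Pi_{ij}=-\frac{\sqrt{\lambda_i\lambda_j}\,z_i'H_{ij}^{-1}z_j}{(1+\lambda_iq_i)(1+\lambda_jz_j'H_{ij}^{-1}z_j)},\qquad\mathbb E\Pi_{ij}^2\le\frac C{\ell(1+\lambda_i)(1+\lambda_j)}.$$
Invariance under sign changes of the rows of $Z$ makes distinct unordered pairs orthogonal in $L^2$. The off-diagonal contribution thus has second moment $O(\psi^2/\ell)$. The same symmetry and (A.1) give $\mathbb E\|d\|^2=\sum_iw_i^2\lambda_i\mathbb E\|H^{-1}z_i\|^2=O(\psi/\ell)$. ∎

**Lemma 2 (Stochastic expansion).** *Let $a$ be a nonrandom unit vector and $B$ a nonrandom $T\times T$ matrix. Suppose that $A=B(I-aa')B'$ is regular, and define $\psi$ using $w=Ba$. Then $V=a'Z(Z'B'BZ)^{-1}Z'a$ satisfies*
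$$\log V=\log\tau+\sqrt{2/\nu}\,\zeta-\{1+o_p(1)\}\log(1+\psi)+o_p(\ell^{-1/2}),$$
*where $\zeta\to_dN(0,1)$. For two such sequences with the same $Z$ and $a_1'a_2\to0$, we have $(\zeta_1,\zeta_2)\to_dN(0,I_2)$.*

*Proof.* The vector $g=Z'a$ is independent of $Y=B(I-aa')Z$, which has the law of $A^{1/2}Z$. Put $H=Y'Y$, $q=g'H^{-1}g$, and $d=H^{-1}Y'w$. Since $BZ=Y+wg'$,
$$V^{-1}=\min_{g'f=1}\|Yf+w\|^2=\|w-Yd\|^2+(1+g'd)^2/q.$$
Define $\zeta=(q-\operatorname{tr}H^{-1})/(\tau\sqrt{2/\nu})$. Lemma 1(a)–(b) and Lyapunov's theorem, conditional on $Y$, give its normal limit. By Lemma 1(c), $q\|w-Yd\|^2=\psi\{1+o_p(1)\}$ and $g'd=O_p(\sqrt{\psi/\ell})$. Hence $(1+g'd)^2=1+o_p(\psi+\ell^{-1/2})$. Taking logarithms proves the expansion.

For the joint limit, define $\bar H_j$ by replacing $I-a_ja_j'$ with the projection onto $\{a_1,a_2\}^\perp$. This changes the inverse by a matrix that has bounded rank, has norm $O_p(\tau_j/\ell)$, and is independent of $g_j$. It therefore changes $\zeta_j$ by $o_p(1)$.

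The pair $(\bar H_1,\bar H_2)$ is independent of $(g_1,g_2)$. Write $g_2=sg_1+\sqrt{1-s^2}\,g_3$, with $s=a_1'a_2$ and $g_3$ independent of $g_1$. Replacing $g_2$ by $g_3$ changes its quadratic form by a variable with conditional second moment $4s^2\operatorname{tr}\bar H_2^{-2}$, which is negligible. The two forms are then conditionally independent. ∎

To apply Lemma 2 to $W(FX)$, with $F\in\{I,DM,D\}$, set
$$\Lambda=F\Gamma F',\qquad\omega=e'\Lambda e,\qquad\Sigma=\Lambda-\Lambda ee'\Lambda/\omega,\qquad v=M\Lambda e.$$
Take $a=\Gamma^{1/2}F'e/\sqrt\omega$ and $B=K^{1/2}MF\Gamma^{1/2}$. Then $W(FX)=T\omega V$, and
$$A=K^{1/2}\Sigma K^{1/2},\qquad w=K^{1/2}v/\sqrt\omega,\qquad\psi=\omega^{-1}v'\{(\tau K)^{-1}+\Sigma\}^{-1}v.\tag{A.2}$$
The matrix $K$ is invertible because $k$ has a spectral density.

Write $u=De$ and $\bar\xi=e'u$. Both $K$ and the multiplier covariance matrix have norm $O(b)$. Hence $\bar\xi^2=O_p(b/T)$. For two independent draws, $u_1'\Gamma u_2$ and $u_1'M\Gamma Mu_2$ are $O_p(\sqrt{b/T})$. In every application below $\omega\to_p1$, so $a_1'a_2\to_p0$.

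**Lemma 3 (Rejection probabilities).** *Let $\zeta$ and $\zeta^*$ come from Lemma 2 for $W$ and $W^*$. Suppose that the bootstrap matrix is regular with probability tending to one and that $a_1'a_2\to_p0$ for two independent draws. Let $\log W=c_T+\sigma\{\zeta+m_T+o_p(1)\}$, with nonrandom $c_T$, $m_T$, and $\sigma>0$.*

*(a) If $\log W^*=c_T+\sigma\{\zeta^*+o_p(1)\}$, the rejection probability is $\bar\Phi(z_\alpha-m_T)+o(1)$.*

*(b) Suppose that $m_T=0$ and $\log W^*\le c_T+\sigma\{\zeta^*-U+o_p(1)\}$, where $U$ depends only on the multipliers. If $\limsup\mathbb E\bar\Phi(x+U)<\alpha$, the lower limit of the rejection probability is at least $\bar\Phi(x)$.*

*Proof.* Lemma 2 holds for every admissible nonrandom sequence, so it also holds, in probability, conditional on two multiplier draws. The first two moments of the bootstrap probability $\mathbb P^*(\zeta^*-U>x)$ are therefore $\mathbb E\bar\Phi(x+U)$ and its square, up to $o(1)$. Hence
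$$\mathbb P^*(\zeta^*-U>x)=\mathbb E\bar\Phi(x+U)+o_p(1).$$
The expectation is uniformly Lipschitz in $x$, so the $o_p(1)$ remainders are harmless. The standardized logarithm of the critical value converges to $z_\alpha$ in (a). In (b), it is at most $x$ with probability tending to one. ∎

### A.2 Proof of Theorem 1

Throughout the rest of the appendix, let $\beta=\ell b/T$. Here $\beta\to0$ and $\Gamma=I$.

**Step 1: A common expansion.** We will check in each case that
$$\operatorname{tr}A=T\{1+o_p(1)\},\quad\operatorname{tr}A^j=O_p(Tb^{j-1})\ \ (j=2,3),\quad\|w\|^2=O_p(b),\quad w'Aw=O_p(b^2).$$
We have $N_A(x)=x\operatorname{tr}A-x^2\operatorname{tr}A^2+O(x^3\operatorname{tr}A^3)$ and $xN_A'(x)\ge x\operatorname{tr}A-2x^2\operatorname{tr}A^2$. The displayed bounds then imply $\nu/\ell\to_p1$ and
$$\log\tau=\log(\ell/\operatorname{tr}A)+\ell\operatorname{tr}A^2/T^2+o_p(\beta),\qquad\psi=\ell\|w\|^2/T+o_p(\beta).$$
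By Lemma 2,
$$\log\frac{T\omega V}\ell=\sqrt{\frac2\ell}\,\zeta+\log\frac{T\omega}{\operatorname{tr}A}+\beta\Big(\frac{\operatorname{tr}A^2}{Tb}-\frac{\|w\|^2}b\Big)+o_p(\beta+\ell^{-1/2}).\tag{A.3}$$

**Step 2: A law of large numbers.** If $\mathbb E\chi(G(0))^2<\infty$ and $j\in\{1,2\}$, then
$$\frac1{Tb}\sum_{t,s}(K_{ts})^j\chi(G(t/b))\chi(G(s/b))\to_p\int k(x)^j\,\mathbb E\{\chi(G(0))\chi(G(x))\}\,dx.\tag{A.4}$$
The expectation converges as a Riemann sum. For polynomial $\chi$, Wick's formula bounds the covariance of two products by a constant times the largest of their four cross-correlations. The variance is then $O(b/T)$. For general $\chi$, approximation by polynomials in $L^2$ changes the left side by a uniformly small amount in $L^1$.

**Step 3: The three statistics.** For the observed statistic, $A=K^{1/2}MK^{1/2}$, $w=0$, and $\omega=1$. Thus $\operatorname{tr}A=T+O(b)$ and $\|A\|=O(b)$. The coefficient of $\beta$ in (A.3) tends to $\int k^2$.

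For the fixed studentizer, take $B=K^{1/2}M$, $a=Mu/\|Mu\|$, and $\omega=\|Mu\|^2=1+O_p(\sqrt{b/T})$. Then $A=K^{1/2}(M-aa')K^{1/2}$ obeys the same trace and norm bounds. By (A.4), $\|w\|^2/b=a'Ka/b\to_p\int kr$. The coefficient tends to $\int k^2-\int kr$.

For a recomputed studentizer, $\Lambda=D^2-\iota uu'$. The matrix $D^2-\Sigma$ is positive semi-definite with trace $O_p(1)$. Hence $A$ is within $O_p(b)$ of $K^{1/2}D^2K^{1/2}$ in trace norm. It follows that
$$\operatorname{tr}A=T\omega+O_p(b),\qquad\frac{\operatorname{tr}A^2}{Tb}\to_p\int k^2(1+r_2),\qquad\operatorname{tr}A^3\le\operatorname{tr}(KD^2)^3=O_p(Tb^2).$$
Also $v_t=T^{-1/2}(\xi_t^2-\omega-\iota\bar\xi\xi_t)$ and $\omega\to_p1$. By (A.4), $\|w\|^2/b\to_p\int kr_2$. The bound $|v_t|\le O_p(T^{-1/2})(1+\xi_t^2)$ gives $w'Aw\le\|DKv\|^2/\omega=O_p(b^2)$. The coefficient therefore tends to $\int k^2-\int k(1-k)r_2$.

In all cases, $\log(T\omega/\operatorname{tr}A)=O_p(\sqrt{b/T})=o_p(\ell^{-1/2})$.

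**Step 4: Conclusion.** The center of $\log W$ exceeds that of $\log W^*$, or of $\log\chi_\ell^2$, by $\kappa\beta$. For finite $\lambda$, the claim follows from Lemma 3(a) or from the normal approximation to $\chi_\ell^2$. For $\lambda=\infty$ and $\kappa>0$, this difference dominates every other term, so the rejection probability tends to one.

Finally, Mehler's formula expresses $r$ and $r_2$ as power series in $\rho>0$ with nonnegative coefficients. Thus $r>0$, and $r_2>0$ unless $\xi_t^2=1$ almost surely. Since $0<k\le1$ and $k$ decays, this proves the assertion about $\kappa$. ∎

### A.3 Two lemmas for Rademacher multipliers

We now impose (2). Constants depend on $\gamma$ only through bounds on its spectral density and on $\sum_h|h|^3|\gamma(h)|$. In particular, they are uniform over (1). Define the path Laplacian $L$ by $f'Lf=\sum_{t<T}(f_{t+1}-f_t)^2$, and put $J=bL+b^{-1}I$.

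**Lemma 4 (Spectrum of the arcsine weights).** *We have $K^{-1}\asymp J$. Suppose that $\Sigma\succeq0$ differs by bounded rank from a matrix comparable to $I$. Then $A=K^{1/2}\Sigma K^{1/2}$ is regular, and*
$$\tau\asymp(1+\beta)\ell/T\lesssim b,\qquad N_A(x)\asymp xN_A'(x)\asymp\ell\quad\text{for }x\asymp\tau.$$

*Proof.* The arcsine series gives $k(x)=\sum_{n\text{ odd}}c_ne^{-nx^2}$ with $c_n\asymp n^{-3/2}$. Its Fourier transform at $s$ is comparable to $\sum_{n\text{ odd}}n^{-2}e^{-s^2/(4n)}\asymp(1+s^2)^{-1}$. The transform of $e^{-|x|}$ has the same order. Therefore $K\asymp K_0=(\varphi^{|t-s|})_{t,s}$, where $\varphi=\exp(-1/b)$.

The tridiagonal inverse of $K_0$ satisfies
$$(1-\varphi^2)f'K_0^{-1}f=\varphi f'Lf+(1-\varphi)^2\|f\|^2+\varphi(1-\varphi)(f_1^2+f_T^2).$$
Since $f_t^2\le\|f\|^2/T+2\|f\|(f'Lf)^{1/2}\le2f'Jf$, we obtain $K^{-1}\asymp J$.

The eigenvalues of $L$ are $4\sin^2(\pi j/(2T))$, $0\le j<T$. If $\Sigma\asymp I$, those of $A$ are thus comparable to $b/\{1+(jb/T)^2\}$. They are all at least $c/b$, so $\ell\le T/2$ implies $\tau\lesssim b$. For $x\lesssim b$,
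$$xN_A'(x)\le N_A(x)\asymp\sum_j\frac{bx}{1+bx+(jb/T)^2}\lesssim\frac{Tx}{\sqrt{1+bx}}.$$
Conversely, take $j_0=c(T/b)\sqrt{1+bx}$ with $c$ small enough that $j_0<T$. Each $j\in[j_0/2,j_0]$ contributes order $bx/(1+bx)$ to $xN_A'(x)$. All the displayed expressions are therefore comparable. Solving $N_A(\tau)=\ell$ proves the claims, which are unaffected by $O(1)$ changes in $N_A$ and $xN_A'$. ∎

Let $\circ$ denote the entrywise product. Put $R=D\Gamma D-K\circ\Gamma$ and $\gamma_*=\sum_h|h\gamma(h)|$.

**Lemma 5 (Sign changes).** *For every $h\ge1$,*
$$\sum_s|\operatorname{Cov}(\xi_t\xi_{t+h},\xi_s\xi_{s+h})|\le Ch^2/b.\tag{A.5}$$
*Consequently, if nonrandom Euclidean vectors $c_{ts}$ satisfy $\sum_t\|c_{t,t+h}\|^2\le m^2$ for all $h$, then*
$$\mathbb E\Big\|\sum_{t,s}R_{ts}c_{ts}\Big\|^2\le C\gamma_*^2m^2/b.\tag{A.6}$$

For $h\ll b$, (A.5) sharpens the bound $Cb$ in NY's Lemma 3 when the two lags are equal.

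*Proof.* Put $\delta=h/b$ and $I_t=(1-\xi_t\xi_{t+h})/2$. Let $G_t^+$ and $G_t^-$ be the standardized sum and difference of $G(t/b)$ and $G((t+h)/b)$. They are independent, and
$$I_t=1\{|G_t^+|<\tanh^{1/2}(\delta^2/2)\,|G_t^-|\}.$$

Let $d$ be the distance between the sets $\{t,t+h\}/b$ and $\{s,s+h\}/b$. The correlations between $G_t^\pm$ and $G_s^\pm$ are at most $C\exp(-d)$ in absolute value. For $\delta\le1$, this follows by applying the mean value theorem to the first and second differences of $\rho$; otherwise it is immediate.

For $d$ above a sufficiently large constant $d_0$, the joint density of the four variables at $z$ differs from the product density by at most $C\exp(-d-\|z\|^2/4)$. Integration gives $|\operatorname{Cov}(I_t,I_s)|\le C\delta^2\exp(-d)$. These indices contribute $O(b\delta^2)$.

There are $O(b)$ remaining indices, which suffices if $\delta>1$. If $\delta\le1$, they satisfy $|s-t|\le n=\lceil(d_0+1)b\rceil$, and $\mathbb EI_t\,\mathbb EI_s\le C\delta^2$. Stationarity gives
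$$\sum_{|s-t|\le n}\mathbb EI_tI_s\le n^{-1}\mathbb E\Big(\sum_{s=1}^{3n}I_s\Big)^2\le n^{-1}h^2\,\mathbb E\mathcal N^2,$$
where $\mathcal N$ counts the zeros of $G$ in a fixed bounded interval. The criterion $\int_0^1x^{-1}\{\rho''(x)-\rho''(0)\}\,dx<\infty$ ensures $\mathbb E\mathcal N^2<\infty$ (Cramér and Leadbetter, 1967, Chapter 10). This proves (A.5).

The row-sum bound (A.5) also bounds the operator norm of the covariance matrix of $(\xi_t\xi_{t+h})_t$. Applying it on each diagonal of $R$ and using Minkowski's inequality proves (A.6). ∎

### A.4 Proof of Theorem 2

Subscript $0$ refers to the observed statistic under $H_0$, and an asterisk to the bootstrap statistic. Put
$$\epsilon_1=(1+\beta)/b^2,\qquad\epsilon_2=\beta b/T,$$
so that $\Delta_T=\sqrt\ell(\epsilon_1+\iota\epsilon_2)$ and $\epsilon_1\to0$.

The matrices $\Sigma_0$ and $\Sigma^*$ differ by bounded rank from $\Gamma$ and $D\Gamma D$. Since $D$ is orthogonal, Lemma 4 applies to both. In particular, $\tau^*\asymp\tau_0$ and $T\tau_0/b^2\asymp\ell\epsilon_1$.

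Let $P=(I+J/\tau_0)^{-1}$. It has $e$ as an eigenvector. As the inverse of a diagonally dominant matrix with nonpositive off-diagonal entries, it has nonnegative entries, and its row sums are at most one. The cosine eigenvectors of $L$ have squared entries at most $2/T$, so Lemma 4 gives
$$\operatorname{tr}P\asymp\ell,\qquad\max_tP_{tt}\lesssim\ell/T,\qquad\|P\|\lesssim\beta/(1+\beta).\tag{A.7}$$

**Step 1: The observed statistic.** In (A.2), $f'\Sigma f=\min_c(f-ce)'\Lambda(f-ce)$. If $\Lambda\asymp I$, then $\Sigma\asymp M$. Since $v\perp e$, Lemma 4 yields
$$\psi\asymp v'Pv.\tag{A.8}$$
The boundary vector $d_0=\Gamma e-e$ satisfies $\|d_0\|_1=O(T^{-1/2})$. Hence $\omega_0=1+O(1/T)$ and $\psi_0=O(1/T)$. With $\sigma=\sqrt{2/\nu_0}\asymp\ell^{-1/2}$, Lemma 2 gives
$$\log W=\log(T\tau_0)+\sigma\{\zeta+o_p(1)\}.\tag{A.9}$$

**Step 2: The mean effect of sign changes.** For $\Lambda\succeq0$, define
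$$S_\Lambda=\{(\tau_0K)^{-1}+\Lambda\}^{-1},\qquad n(\Lambda)=N_{K^{1/2}\Lambda K^{1/2}}(\tau_0)=T-\operatorname{tr}\{(\tau_0K)^{-1}S_\Lambda\}.$$
The function $n$ is increasing, and $n(\Gamma)=\ell+O(1)$. Adding $sK^{-1}$ to $\Lambda$ adds $s$ to every eigenvalue of $K^{1/2}\Lambda K^{1/2}$. Thus, for $s\ge0$,
$$n(\Lambda+sK^{-1})-n(\Lambda)\le T\tau_0s.\tag{A.10}$$
The reverse inequality holds up to a constant if $\Lambda\lesssim I$ and $\tau_0s\le1$, because half of those eigenvalues are $O(1/b)=O(1/\tau_0)$.

Put $\bar\omega=\sum_h\gamma(h)k(h/b)=1+O(1/b)$ and $\bar\Gamma=(K\circ\Gamma)/\bar\omega$. Since $K\circ\Gamma=\mathbb E(D\Gamma D)$, we have $\bar\Gamma\asymp I$. Define $\Xi_1=n(\bar\Gamma)-n(\Gamma)$.

The Toeplitz coefficients $c_h=\gamma(h)\{k(h/b)/\bar\omega-1\}$ of $\bar\Gamma-\Gamma$ sum to zero, and $\sum_hh^2|c_h|=O(1/b)$. The symbol at frequency $x$ is therefore bounded in absolute value by $C(1-\cos x)/b$.

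The Toeplitz matrix $L_+$ with symbol $2(1-\cos x)$ equals $L$ plus a positive semi-definite matrix of rank two. Also $L\lesssim K^{-1}/b$. Applying (A.10) with $\Lambda=\Gamma$ and with $\Lambda=\bar\Gamma$ gives
$$|\Xi_1|\le C\ell\epsilon_1+2.\tag{A.11}$$

Under (1), $\Gamma=I-\gamma_1L_+$, and direct calculation gives
$$\bar\Gamma-\Gamma=\gamma_1(1-2\gamma_1)\{1-k(1/b)\}\bar\omega^{-1}L_+\succeq c\gamma_1L/b.$$
Using $L=J/b-I/b^2$, we obtain $\bar\Gamma\succeq(1-C\gamma_1b^{-3})\Gamma+c\gamma_1b^{-2}K^{-1}$. Now $n(s\Gamma)\ge s\,n(\Gamma)$ for $0\le s\le1$. The reverse of (A.10) therefore gives, for large $T$,
$$\Xi_1\ge c\gamma_1T\tau_0/b^2-C\gamma_1\ell/b^3\ge c'\gamma_1\ell\epsilon_1.\tag{A.12}$$

**Step 3: The random effect of sign changes.** Put $\bar R=R/\bar\omega$, $S=S_{\bar\Gamma}$, $S_1=S_{\bar\Gamma+\bar R}$, and $Q=S(\tau_0K)^{-1}S$. The identity $S_1=S-S\bar RS+S\bar RS_1\bar RS$ gives
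$$n(D\Gamma D/\bar\omega)-n(\bar\Gamma)=\operatorname{tr}(Q\bar R)-\Xi_2,\qquad\Xi_2=\operatorname{tr}(Q\bar RS_1\bar R)\ge0.$$
Both $Q\preceq S$ and $S_1$ are bounded by a constant times $P$. Hence $|Q_{ts}|\lesssim\ell/T$ and $\Xi_2\lesssim\|P^{1/2}RP^{1/2}\|_F^2$.

Apply (A.6), first with $c_{ts}=Q_{ts}$ and then with $c_{ts}$ equal to the outer product of columns $t$ and $s$ of $P^{1/2}$. By (A.7),
$$\operatorname{tr}(Q\bar R)=O_p(\ell/\sqrt{Tb})=o_p(\sqrt\ell),\qquad\mathbb E\Xi_2\le C\gamma_*^2\frac{\ell^2}{Tb}\le C\gamma_*^2\ell\epsilon_1.\tag{A.13}$$
It follows that $N_{A^*}(\tau_0/\bar\omega)-\ell=\Xi_1-\Xi_2+o_p(\sqrt\ell)$. Lemma 4 and the mean value theorem in $\log x$ give
$$\log(\bar\omega\tau^*/\tau_0)=-\vartheta(\Xi_1-\Xi_2)/\ell+o_p(\ell^{-1/2}),\qquad c\le\vartheta\le C.\tag{A.14}$$

The bounds (A.11) and (A.13) also hold with $s\tau_0$ in place of $\tau_0$, for each fixed $s>0$. Since $\epsilon_1\to0$, they imply $N_{A^*}(s\tau^*)-N_{A_0}(s\tau_0)=o_p(\ell)$. Both functions of $s$ have second derivatives $O(\ell)$ near one. Difference quotients then give $\nu^*/\nu_0\to_p1$.

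Finally, (A.6) implies
$$\mathbb E(f'Re)^2\le C\|f\|^2/(Tb)\tag{A.15}$$
for every nonrandom $f$. Using $\Gamma e=e+d_0$, we obtain
$$\omega^*=(u-\iota\bar\xi e)'\Gamma(u-\iota\bar\xi e)=\bar\omega+e'Re-\iota\bar\xi^2+O(1/T)=\bar\omega-\iota\bar\xi^2+o_p(\ell^{-1/2}).\tag{A.16}$$

**Step 4: The effect of recentering.** Write $D\Gamma De=\bar\omega e+Re+d_1$, where $\|d_1\|_1=O(T^{-1/2})$. By (A.15), (A.7), and $\mathbb E|\xi_t\xi_s-K_{ts}|\le C|t-s|/b$,
$$\mathbb E\,e'RPRe\lesssim\ell/(Tb),\qquad\mathbb E\|Re\|_1\lesssim\sqrt T/b.\tag{A.17}$$
For the null-imposed bootstrap, $v=M(Re+d_1)$. Thus (A.8) gives $\psi^*=O_p(\epsilon_1+1/T)$.

For the recentered bootstrap, work on the event $\{|\bar\xi|\le1/2,\ \omega^*\ge1/2\}$, whose probability tends to one. Put $\tilde u=Mu/\|Mu\|$ and $p=\tilde u'P\tilde u$. Now $\Lambda=(I-uu')D\Gamma D(I-uu')$, so $f'\Sigma f$ is comparable to the squared distance from $f$ to the span of $e$ and $u$. That is, $\Sigma\asymp M-\tilde u\tilde u'$. By (A.2), $\psi^*\asymp\|v\|_\circ^2$, where
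$$\|f\|_\circ^2=f'(P^{-1}-\tilde u\tilde u')^{-1}f=f'Pf+\frac{(f'P\tilde u)^2}{1-p}.$$
We claim that
$$1-p\asymp_p(1+\beta)^{-1}.\tag{A.18}$$

For the upper bound, $1-p\lesssim u'(I-P)u$. Since $I-P=PJ/\tau_0$, the latter has expectation
$$\operatorname{tr}\{(I-P)K\}/T\lesssim\operatorname{tr}P/(T\tau_0)\asymp(1+\beta)^{-1}.$$

For the lower bound, put $f=P\tilde u$ and $m=\lceil b/(1+\beta)\rceil$. Then $m\asymp b/(1+\beta)$, $m^2\lesssim b/\tau_0$, and $1-p=\|\tilde u-f\|^2+f'Jf/\tau_0$. Therefore
$$\frac1T\sum_{t\le T-m}(\xi_{t+m}-\xi_t)^2\le8\|\tilde u-f\|^2+2m^2f'Lf\lesssim1-p.$$
The left side has mean of order $m/b$. By (A.5), its variance is $O(m^2/(Tb))=o(m^2/b^2)$. This proves (A.18).

Next, $D\Gamma Du=u+Dd_0$. Hence $\Lambda e=(I-uu')(\bar\omega e+d)$, where $d=Re+d_1-\bar\xi Dd_0$. Let $\bar d$ be the projection of $d$ onto $\{e,u\}^\perp$. Since $v=\Lambda e-\omega^*e$ and $u'v=-\omega^*\bar\xi$,
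$$v=\bar d-\frac{\omega^*\bar\xi}{\sqrt{1-\bar\xi^2}}\,\tilde u.\tag{A.19}$$

The entries of $e$, $\tilde u$, and $P\tilde u$ are all $O(T^{-1/2})$. By (A.17), their inner products with $d$ are $O_p(1/b)$. It follows that $\bar d'P\tilde u=O_p(1/b)$ and $\bar d'P\bar d=O_p(\epsilon_1+1/T)$. Equations (A.18) and (A.7) then give
$$\|\bar d\|_\circ^2=O_p(\epsilon_1+1/T),\qquad\|\tilde u\|_\circ^2=\frac p{1-p}=O_p(\beta).$$
For both procedures, we have shown that
$$\psi^*=O_p(\epsilon_1+\iota\epsilon_2+1/T).\tag{A.20}$$

For a matching lower bound, we need $\bar\xi^2\asymp_pb/T$. The variables
$$\sqrt{T/b}\,\bar\xi\qquad\text{and}\qquad\sqrt{b/T}\int_0^{T/b}\operatorname{sgn}G(x)\,dx$$
differ by $o(1)$ in $L^2$, since their variances and covariance all tend to $\int k>0$. The second converges to $N(0,\int k)$ by the continuous-time form of the Breuer–Major (1983) theorem. That theorem applies to any centered square-integrable function of a stationary Gaussian process with integrable correlation.

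Suppose now that $\iota=1$, $\liminf\sqrt\ell\,\epsilon_2>0$, and $\epsilon_1=o(\epsilon_2)$. Then $\beta^2=\ell\epsilon_2\to\infty$, so $\|\tilde u\|_\circ^2\asymp_p\beta$ by (A.18). The second term of (A.19) dominates, and
$$\psi^*\asymp_p\epsilon_2.\tag{A.21}$$

**Step 5: Part (i).** Lemma 2, (A.14), and (A.16) give
$$\log W^*=\log(T\tau_0)+\sigma\zeta^*-\frac{\vartheta(\Xi_1-\Xi_2)}\ell-\{1+o_p(1)\}\{\iota\bar\xi^2+\log(1+\psi^*)\}+o_p(\ell^{-1/2}).\tag{A.22}$$
Suppose that $\Delta_T\to0$. By (A.11), (A.13), (A.20), and $\sqrt\ell\,\bar\xi^2=O_p(\sqrt{\epsilon_2})$, every term after $\sigma\zeta^*$ is $o_p(\ell^{-1/2})$. Lemma 3(a) proves the claim under $H_0$.

Under $H_\mu$, the columns of $X$ are independent centered Gaussian vectors with covariance $\Gamma+\eta ee'$. For the observed statistic, $\omega$ increases by $\eta$ and $v$ is unchanged. The bounded-rank perturbation changes $\log\tau$ by $O(1/\ell)$ and $\nu$ by $O(1)$. Thus (A.9) acquires the shift $\eta$.

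The recentered bootstrap is unchanged. For the null-imposed bootstrap, $\Lambda$ increases by $\eta uu'$. This changes $\omega^*$ by $\eta\bar\xi^2$, changes $v$ by at most $\eta$ in norm, and changes $\log\tau^*$ and $\nu^*/\ell$ by $O(1/\ell)$. These changes are negligible, by (A.8) in the case of $v$. Lemma 3(a), with $m_T=\eta/\sigma$, proves the formula with $\mathcal E_T=\nu_0/\ell$.

Regularity bounds $\mathcal E_T$ away from zero. If $\beta\to0$, then $\tau_0\|A_0\|\to0$, and hence $\mathcal E_T\to1$.

**Step 6: Part (ii).** Under (1), $\gamma_*=2\gamma_1$. By (A.12), (A.13), and (A.22), Lemma 3(b) applies with $U=a_T+U_1-U_2$, where
$$a_T=c\gamma_1\sqrt\ell\,\epsilon_1,\qquad U_1=c\sqrt\ell\log(1+\psi^*),\qquad U_2=C\Xi_2/\sqrt\ell.$$
Here $U_1,U_2\ge0$ and $\mathbb EU_2\le C_1\gamma_1a_T$ for an absolute constant $C_1$.

Choose $c_\alpha>0$ such that $\bar\Phi(z_\alpha+s/2)\le\alpha-c_\alpha\min(s,1)$ for all $s\ge0$. Fix $\gamma_1\in(0,1/8]$ with $2C_1\gamma_1<\min(\alpha,c_\alpha)$. It suffices to consider subsequences along which $\sqrt\ell\,\epsilon_1\to\delta_1$ and $\iota\sqrt\ell\,\epsilon_2\to\delta_2$ in $[0,\infty]$.

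*Case 1: $\delta_1=\infty$.* For every fixed $x$,
$$\mathbb E\bar\Phi(x+U)\le\bar\Phi(x+a_T/2)+\mathbb P(U_2>a_T/2)\le o(1)+2C_1\gamma_1.$$
Lemma 3(b) applies for every $x$, so the rejection probability tends to one.

*Case 2: $\delta_1<\infty$ and $\delta_2=\infty$.* Here $U_2=O_p(1)$, and $U_1\to_p\infty$ by (A.21). The same conclusion follows.

*Case 3: $0<\delta_1<\infty$.* Since $\bar\Phi$ is decreasing, 1-Lipschitz, and bounded by one,
$$\mathbb E\bar\Phi(z_\alpha+U)\le\bar\Phi(z_\alpha+a_T/2)+\min\{\mathbb EU_2,\ \mathbb P(U_2>a_T/2)\}\le\alpha-(c_\alpha-2C_1\gamma_1)\min(a_T,1).$$

*Case 4: $\delta_1=0<\delta_2$.* Here $U_2=o_p(1)$, and $U_1$ is bounded away from zero in probability by (A.21).

In Cases 3 and 4, $\limsup\mathbb E\bar\Phi(z_\alpha+U)<\alpha$. The inequality persists for some $x<z_\alpha$. By Lemma 3(b), the lower limit of the rejection probability is at least $\bar\Phi(x)>\alpha$. ∎

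### A.5 Proof of Proposition 1

We use two inequalities. Translating a centered Gaussian vector cannot increase the probability of a centered ellipsoid (Anderson, 1955). A nonzero quadratic polynomial $Y$ in Gaussian variables satisfies $\mathbb P(|Y|\le s\|Y\|_{L^2})\le C\sqrt s$ (Carbery and Wright, 2001).

Let $\lambda_i$ be the ordered positive eigenvalues of $A$. Put $H=\sum_i\lambda_iz_iz_i'$ and $q=g'H^{-1}g$, where $g\sim N(0,I_\ell)$ is independent of $Z$. With independent errors, the statistic under $H_\mu$ has the law of $(1+\eta)q$.

Under (1) and $H_0$, the conditional covariance of $X'e$ given $MX$ is $\omega_1I$, where
$$\omega_1^{-1}=e'\Gamma^{-1}e=1-e'd_0+d_0'\Gamma^{-1}d_0=1+O(1/T).$$
Let $m=\lceil T^{4/5}\rceil$. The eigenvalues of $L$ show that $\Gamma\preceq\Gamma_+=(1-\epsilon)I+\epsilon\Pi$, for a projection $\Pi$ of rank $m$ and some $\epsilon\asymp T^{-2/5}$. By Anderson's inequality, the null statistic stochastically dominates $\omega_1g'\tilde H^{-1}g$. Here $\tilde H=\sum_i\tilde\lambda_iz_iz_i'$, and the $\tilde\lambda_i$ are the ordered positive eigenvalues of $A^{1/2}\Gamma_+A^{1/2}$.

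Each ratio $\tilde\lambda_i/\lambda_i$ lies in $[1-\epsilon,1]$. Taking determinants on the range of $A$ gives
$$\prod_i\frac{\tilde\lambda_i}{(1-\epsilon)\lambda_i}\le(1-\epsilon)^{-m}.$$
Hence at most $2m$ ratios exceed $1-\epsilon/2$. Let $\Pi_1$ project onto the span of the corresponding vectors $H^{-1/2}z_i$. Then $H^{-1/2}\tilde HH^{-1/2}\preceq I-(\epsilon/2)(I-\Pi_1)$, so
$$g'\tilde H^{-1}g\ge q+\epsilon q_1/2,\qquad q_1=g'H^{-1/2}(I-\Pi_1)H^{-1/2}g.$$

Condition on $Z$, and put $s_T=\operatorname{tr}H^{-1}$. Markov's inequality gives $q=O_p(s_T)$. This bound and those below are uniform in $Z$.

If $\mathbb E(q_1\mid Z)\ge s_T/2$, the Carbery–Wright inequality gives $q/q_1=O_p(1)$. Since $\eta+1/T=o(\epsilon)$, we have $\omega_1(q+\epsilon q_1/2)\ge(1+\eta)q$ with probability tending to one.

Otherwise $\operatorname{tr}(\Pi_1H^{-1})>s_T/2$, so the conditional standard deviation of $q$ is at least $s_T/(2\sqrt m)$. The event $\omega_1q\le c_T<(1+\eta)q$ requires
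$$|q-c_T|\le C(\eta+1/T)q=o_p(s_T/\sqrt m).$$
By the Carbery–Wright inequality, this event has probability $o(1)$.

In both cases, $\mathbb P(\omega_1g'\tilde H^{-1}g>c_T\mid Z)\ge\mathbb P((1+\eta)q>c_T\mid Z)-o(1)$. Taking expectations completes the proof. ∎
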